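# The Sample Complexity of Hybrid Generative/Discriminative Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid classifier of Raina, Shen, Ng and McCallum estimates word probabilities generatively, and then fits weights for the $R$ regions of a document by leave-one-out likelihood. Their uniform convergence theorem requires a sample size exponential in $R$. We show that, for weights bounded by $\eta$, accuracy $\epsilon\le\eta$ and confidence $1-\delta$, it suffices to have $\eta^2R^{2+o(1)}(R^{1/4}+\log(1/\delta))/\epsilon^2$ examples, times a squared logarithm. Vocabulary size, document length and class balance do not enter. We also prove lower bounds. For each fixed $R\ge2$ our convergence rate is optimal up to a constant factor, and the exponent $9/4$ of $R$ in the sample size cannot be reduced. For an independent validation set the exponent is at most $2$, so leave-one-out estimation has a polynomial cost in this model.

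## 1 Introduction

Generative and discriminative training can be combined by using the outputs of a generative model as the features of a small logistic regression. Raina, Shen, Ng and McCallum [17] did this for text. Naive Bayes gives a score to each of $R$ regions of a document, and logistic regression weights the scores. To use one training set for both stages, each document is scored by a model from which it was left out.

The examples given to the second stage are then dependent, and classical uniform convergence does not apply. The main theorem of [17] shows that the leave-one-out log likelihood is nonetheless uniformly within $\epsilon$ of the true one when the number of examples is

$$\mathrm{poly}(1/\delta,\,1/\epsilon,\,\log n,\,\log|\mathcal W|,\,R,\,\eta)^R .$$

Here $n$ is the document length and $\mathcal W$ is the dictionary.

This paper determines the correct dependence on each parameter. We replace the exponential dependence on $R$ by $R^{9/4+o(1)}$, and the polynomial dependence on $1/\delta$ by $\log(1/\delta)$. We also remove $n$ and $|\mathcal W|$. We then construct distributions showing that the remaining dependences are necessary.

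The exponent $9/4$ comes from ties. Deleting a document has an unusual effect when it moves a score across the bend of the logistic loss. The lower bound chooses weights that exploit these events. The upper bound limits their frequency, using the noise sensitivity of polynomial threshold functions.

## 2 The Model

An example is a pair $z=(x,y)$, where $y\in\{0,1\}$ and $x$ is a document over $\mathcal W$. The document has regions $x^1,\dots,x^R$ of lengths $n_1,\dots,n_R$. For a set $S$ of examples, let $C_y(w)$ count the occurrences of word $w$ in class $y$, and let $T_y=\sum_wC_y(w)$. The word probabilities and features are

$$\hat P^S(w|y)=\frac{1+C_y(w)}{|\mathcal W|+T_y},\qquad b^S_r(x)=\frac1{n_r}\sum_{j=1}^{n_r}\log\frac{\hat P^S(x^r_j|1)}{\hat P^S(x^r_j|0)},\qquad b_0^S(x)=1 .$$

An empty region has feature $0$. For $\theta=(\theta_0,\dots,\theta_R)$, the hybrid model predicts

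$$\hat P^S_\theta(Y=1|x)=\frac1{1+\exp(-\theta^Tb^S(x))} .$$

Let $M=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $\mathcal D$, and let $M^{-i}$ omit $z_i=(x^{(i)},y^{(i)})$. The true and leave-one-out log likelihoods are

$$\varepsilon^M(\theta)=E_{(x,y)\sim\mathcal D}\log\hat P^M_\theta(y|x),\qquad \hat\varepsilon^M_{-1}(\theta)=\frac1m\sum_{i=1}^m\log\hat P_\theta^{M^{-i}}(y^{(i)}|x^{(i)}).$$

We study

$$\Delta=\sup_{\|\theta\|_\infty\le\eta}\big|\varepsilon^M(\theta)-\hat\varepsilon^M_{-1}(\theta)\big| .$$

If $\Delta\le\epsilon$, the maximizer of $\hat\varepsilon^M_{-1}$ over this box is within $2\epsilon$ of the best true log likelihood in the box.

## 3 Theoretical Results

Our only assumption is that no word occurs more than $c$ times in one document. This is the constant $C_{max}$ of [17], and the maximum document length is always a valid choice. Unlike [17], we do not need comparable document lengths or a lower bound on the class probabilities. The naive Bayes model need not be correct.

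**Theorem 1** *For every $\kappa>0$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $m\ge R^{9/4}$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\Delta\le C_\kappa\,\eta R^{1+\kappa}\log(1+cm)\sqrt{\frac{R^{1/4}+\log(1/\delta)}{m}} .\tag{1}$$

*Consequently, for $0<\epsilon\le\eta$, we have $\Delta\le\epsilon$ with probability at least $1-\delta$ whenever*

$$m\ge C_\kappa\,Q\log^2(2cQ),\qquad Q=\frac{\eta^2R^{2+\kappa}\big(R^{1/4}+\log(1/\delta)\big)}{\epsilon^2}.\tag{2}$$

The proof is in the Appendix. Beyond standard inequalities, it uses Kane's bound on the noise sensitivity of polynomial threshold functions [11]. A recent preprint [15] gives a stronger bound. If that is used instead, the same proof replaces $C_\kappa R^\kappa$ in (1) by $C\log^C(2R)$, for an absolute constant $C$.

## 4 Lower Bounds

The following bounds hold even under the assumptions of [17]. In both constructions all documents have the same length, and each class has probability at least $1/4$.

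**Theorem 2** *There are absolute constants $a>0$ and $R_0$ for which the following hold.*

1. *Let $R\ge2$, $c\ge2$, $\eta>0$ and $e^{-am}\le\delta\le a$. For some $\mathcal D$, with probability greater than $\delta$,*
$$\Delta\ge a\,\eta R\log(1+cm)\sqrt{\log(1/\delta)/m}.$$
2. *Let $R\ge R_0$, $\eta\ge1$ and $m\ge R^2$. For some $\mathcal D$ with $c=2$, with probability at least $0.9$,*
$$\Delta\ge a\,\eta R^{9/8}/\sqrt m .$$

For fixed $R\ge2$, part 1 matches (1) up to a constant, including the factor $\log(1+cm)$. Part 2 shows that the power $R^{9/4}$ in (2) is necessary. Jointly in all parameters, where both parts apply, the bounds differ by at most a factor $R^{o(1)}\log(1+cm)$.

For comparison, suppose $\varepsilon^M$ is estimated from $m$ fresh documents. The Rademacher contraction inequality then gives uniform error $O(\eta R\log(1+cm)\sqrt{\log(2/\delta)/m})$. When $m$ is polynomial in $R$, part 2 exceeds this by a factor of order $R^{1/8}/\log R$ at constant confidence.

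The construction for part 2 uses clusters of about $\sqrt R$ documents that share rare words. About an $R^{-1/4}$ fraction of the clusters have a count that lies exactly at the bend of the loss. Each of these contributes an error of order $\eta R/m$, and the weights can choose the signs of order $R$ groups of such errors separately.

## 5 Discussion and Related Work

We know of no earlier improvement to the theorem of [17]. The closest result on word counts is due to Drukh and Mansour [8]. They show that leave-one-out estimates the log loss of a unigram model to within roughly $m^{-1/2}$. That loss is linear in the log probabilities, and there is no supremum over weights.

The sharpest general stability bounds [9, 5, 14] assume uniform stability. They do not give convergence here, because deleting the only document that contains a word can change a feature by a constant. Weaker notions of stability are treated in [4, 1, 2], for a single learning rule. Even an ideal sub-Gaussian bound for each fixed $\theta$, followed by a plain union bound over a grid, would give a sample size of order $R^3$.

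The hybrid model is a form of stacking [19]. The oracle inequalities for stacking in [18, 10] depend on the size of a validation fold, which here is one. Ties are known to inflate the leave-one-out error of the majority rule; see Nachum, Urbanke and Weinberger [13]. Our second lower bound uses a related effect.

Several tools are borrowed. Passing to the Boolean cube through two copies of the sample is a form of symmetrization, used for stable algorithms in [14]. Lemma 5(b) is an instance of Chatterjee's exchangeable pairs method [7]. Decomposing a leave-one-out sum by scale goes back to [9, 5]. We also use Maurey's sampling argument [16] and a Kashin-type embedding [12].

Two questions remain. One is to close the logarithmic and $R^{o(1)}$ gaps between Theorems 1 and 2. The other is whether the fitted weights converge faster than $\Delta$ does, since our lower bounds concern uniform convergence and not their excess loss.

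## 6 Appendix

Lemmas 3 and 4 describe how the features depend on the sample. Lemmas 5 and 6 give the probabilistic tools. Theorem 7 compares two fixed parameter vectors, and Theorem 8 makes the bound uniform. We then deduce Theorem 1 and prove Theorem 2.

Throughout, $C$ and $a$ are positive absolute constants that may change from line to line, and

$$B=\log(1+cm),\qquad D=R+1,\qquad k=\lceil\log_2D\rceil .$$

Let $\sigma$ be uniform on $\{\pm1\}^N$. Write $\sigma^{(j)}$ for $\sigma$ with coordinate $j$ flipped, and $\nabla_jf=f(\sigma)-f(\sigma^{(j)})$. We use $\|\cdot\|_s$ for the $L_s$ norm of a random variable and $|h|$ for the Euclidean norm of a vector. A *conjunction* is the indicator that some specified coordinates take specified values. Its *width* is the number of these coordinates, and may be zero.

**Lemma 3** *Let $N\le m$ and $t_j^\pm\in[0,c]$. Then $\log(1+\sum_{j\le N}t_j^{\sigma_j})$ is a linear combination of conjunctions whose absolute coefficients sum to at most $2B$.*

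**Proof:** Write the argument of the logarithm as $t_0+\sum_jd_jx_j$. Here $t_0\ge1$, $d_j=|t_j^+-t_j^-|$, and $x_j\in\{0,1\}$ indicates one value of $\sigma_j$. Frullani's integral gives

$$\log\frac{t_0+\sum d_j}{t_0+\sum d_jx_j}=\int_0^\infty\Big(\prod_je^{-ud_jx_j}-\prod_je^{-ud_j}\Big)e^{-ut_0}\frac{du}u .$$

Substitute $e^{-ud_jx_j}=e^{-ud_j}+(1-e^{-ud_j})(1-x_j)$ and expand. The result is $\sum_{J\ne\emptyset}\lambda_J\prod_{j\in J}(1-x_j)$ with all $\lambda_J\ge0$. Setting $x=0$ shows that $\sum\lambda_J\le B$. The remaining constant, $\log(t_0+\sum d_j)$, lies in $[0,B]$. □

A *system of size $N$* is a family of functions

$$f_{ir}=\sum_J\mu_{irJ}\chi_J,\qquad \sum_J|\mu_{irJ}|\le1,\qquad i\le N,\ r\le D,$$

where the $\chi_J$ are conjunctions, and those used for index $i$ do not involve $\sigma_i$. For $\theta\in[-1,1]^D$ put

$$\phi_i^\theta=\frac1D\sum_r\theta_rf_{ir},\qquad \omega_{iJ}=\frac1D\sum_r|\mu_{irJ}| .$$

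Thus $|\phi_i^\theta|\le1$ and $\sum_J\omega_{iJ}\le1$.

We give the variables of each conjunction an order. A conjunction may be listed several times with different orders. The *load* of variable $j$ is

$$L_j=\sum_i\sum_{J\ni j}\frac{\omega_{iJ}}{\mathrm{rank}_J(j)^2}.$$

A system is *regular* if it has such a representation with every load at most $4$.

**Lemma 4** *Every system of size $N$ has a set $I$ of at least $N/2$ indices such that, for any fixed values of the variables outside $I$, the functions $(f_{ir})_{i\in I}$ form a regular system.*

**Proof:** Split each pair $(i,J)$ fractionally among the possible orders of $J$. By compactness, some splitting minimizes $\sum_jL_j^2$.

Suppose an order of positive weight puts $j$ before $j'$ although $L_j>L_{j'}$. Moving a little weight to the order with $j$ and $j'$ exchanged transfers load from $j$ to $j'$, which lowers the objective. Hence every order in use lists its variables by nondecreasing load.

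The total load is at most $N\pi^2/6<2N$, so $I=\{j:L_j\le4\}$ has at least $N/2$ elements. These variables come first in every order. Fixing the other variables either annihilates a conjunction or leaves this initial segment, with its ranks unchanged. □

In a regular system, let $\phi_i^{\theta,l}$ be the score obtained by keeping only the first $l$ variables of each conjunction. Let $\alpha^{(l)}_{ij}$ be the sum of $\omega_{iJ}$ over the $J$ in which $j$ has rank at most $l$. Then, for all $\theta$,

$$|\nabla_j\phi_i^{\theta,l}|\le\alpha^{(l)}_{ij},\qquad \sum_j\alpha^{(l)}_{ij}\le l,\qquad\sum_i\alpha^{(l)}_{ij}\le4l^2.\tag{3}$$

Call a vector of functions $h=(h_i)$ *held out* if $h_i$ does not depend on $\sigma_i$, and put $G(h)=\sum_i\sigma_ih_i$. Let $T_u$ be the operator that averages over resampling each coordinate independently with probability $u$.

We use the following standard inequality [3, Theorem 5.3]. If $\sum_j(\nabla_jF)_+^2\le V$ everywhere, then $P(F>EF+t)\le e^{-t^2/(CV)}$. For $F\ge0$ it implies

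$$\|F\|_s\le EF+C\sqrt{sV}.\tag{4}$$

**Lemma 5** *Let $s\ge2$.*

*(a) Suppose $|\nabla_jh_i|\le\alpha_{ij}$, where $\alpha$ has row sums at most $K_1$ and column sums at most $K_2$. Then*
$$\big\||h|\big\|_s\le(E|h|^2)^{1/2}+C\sqrt{sK_1K_2}.$$

*(b) If $h$ is held out and $|\nabla_jG(h)|\le\Lambda$ for all $j$, then*
$$\|G(h)\|_s^2\le s\Lambda\Big\|\sum_i|h_i|\Big\|_{s/2}.$$

*(c) If $h$ is held out, $|h_i|\le t$ for all $i$, and $0<u\le1$, then*
$$\|G(T_uh)\|_s\le C\sqrt{s/u}\,\big\||h|\big\|_s+Cst/u.$$

**Proof:** (a) At a point where $h\neq0$, put $y=h/|h|$. Then $(\nabla_j|h|)_+\le\sum_i|y_i|\alpha_{ij}$. By Cauchy–Schwarz, the squares of these bounds sum to at most $K_2\sum_{ij}y_i^2\alpha_{ij}\le K_1K_2$. Apply (4).

(b) Write $G=G(h)$ and $\Phi(x)=\mathrm{sign}(x)|x|^{s-1}$. Since $\sigma_ih_i$ is odd in $\sigma_i$,

$$E|G|^s=\tfrac12\sum_iE\big[\sigma_ih_i\nabla_i\Phi(G)\big].$$

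Also $|\nabla_i\Phi(G)|\le(s-1)\Lambda\big(|G(\sigma)|^{s-2}+|G(\sigma^{(i)})|^{s-2}\big)$. By symmetry in $\sigma_i$, we get $E|G|^s\le s\Lambda E[|G|^{s-2}\sum_i|h_i|]$. Apply Hölder's inequality.

(c) Let $A$ contain each index independently with probability $u$, and let $E^A$ average over $\sigma_A$. Since $E^Ah_i$ does not depend on whether $i\in A$,

$$G(T_uh)=\frac1uE_A\sum_{i\in A}\sigma_iE^Ah_i .$$

Given $A$ and $\sigma_{A^c}$, the inner sum is a Rademacher sum with fixed coefficients. The Khintchine and Jensen inequalities give

$$\|G(T_uh)\|_s\le\frac{\sqrt s}u\Big\|\sum_{i\in A}h_i^2\Big\|_{s/2}^{1/2},$$

where the last norm is over independent $A$ and $\sigma$. For fixed $\sigma$, Bernstein's inequality bounds the $L_{s/2}$ norm of this sum over $A$ by $C(u|h|^2+st^2)$. Integrate over $\sigma$. □

From now on, $\psi(x)=(x-\xi)_+-(-\xi)_+$ for an arbitrary fixed real $\xi$. This function is $1$-Lipschitz and vanishes at $0$. No constant will depend on $\xi$.

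Kane's theorem [11, Corollary 3] has the following consequence. Let $\tilde\sigma$ be obtained from $\sigma$ by resampling each coordinate with probability $v\in(0,1]$. For any real polynomial $P$ of degree at most $d$, in any number of variables, and any $\kappa>0$,

$$\Pr\big(1\{P(\sigma)>0\}\ne1\{P(\tilde\sigma)>0\}\big)\le C_{d,\kappa}\,v^{1/2-\kappa}.\tag{5}$$

**Lemma 6** *There is a number $\Gamma=\Gamma(D)\ge1$, with $\Gamma\le C_\kappa D^\kappa$ for every $\kappa>0$, such that the following holds. Let $\phi,\phi'$ be linear combinations of conjunctions of width at most $k$, each with absolute coefficients summing to at most $1$. Let $D^{-1/2}\le\gamma\le v\le1$, and let $h$ be $\psi(\phi)-\psi(\phi')$ clipped to $[-4\gamma,4\gamma]$. Then*

$$E|h(\sigma)-h(\tilde\sigma)|\le\Gamma\gamma\sqrt v .$$

**Proof:** Fix $\kappa<1/2$, and put $d=\lceil1/\kappa\rceil$ and $L=kD^\kappa$. If $vL>1$, the trivial bound $8\gamma\le8\gamma\sqrt{vL}$ suffices.

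Otherwise, generate $\tilde\sigma$ by choosing a random set $A$ of density $1/L$ and resampling within $A$ at rate $vL$. A conjunction has more than $d$ variables in $A$ with probability at most $(k/L)^{d+1}\le1/D$. Deleting these conjunctions from $\phi$ and $\phi'$ changes the expectation in question by at most $4/D\le4\gamma\sqrt v$.

Given $A$ and $\sigma_{A^c}$, the remaining $\phi,\phi'$ are polynomials of degree at most $d$. We have

$$|h(\sigma)-h(\tilde\sigma)|=\int_{-4\gamma}^{4\gamma}\big|1\{h(\sigma)>t\}-1\{h(\tilde\sigma)>t\}\big|\,dt .$$

The event $h>t$ is determined by which of the following five polynomials are positive:

$$\phi-\xi,\qquad \phi'-\xi,\qquad \phi-\xi-t,\qquad \xi-\phi'-t,\qquad \phi-\phi'-t .$$

By (5), the integral has expectation at most $40\gamma C_{d,\kappa}(vL)^{1/2-\kappa}\le C_\kappa\sqrt k\,D^\kappa\gamma\sqrt v$. Since $\kappa$ is arbitrary, the lemma follows. □

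The result of [15] replaces the right side of (5) by $Cd\sqrt v$; see also [6]. Applying the last step directly with $d=k$ then gives $\Gamma\le Ck$. This is the improvement mentioned after Theorem 1.

We write $x\lessapprox y$ to mean $x\le C(k\Gamma)^Cy$. In a regular system, define the distance

$$\mathrm{dist}(\theta,\theta')=\Big(\frac1N\sum_iE\big|\phi_i^{\theta,k}-\phi_i^{\theta',k}\big|^{2k}\Big)^{1/(2k)} .$$

**Theorem 7 (Two Fixed Parameter Vectors)** *In a regular system, suppose $\mathrm{dist}(\theta,\theta')\le\gamma$, where $D^{-1/2}\le\gamma\le1$. Put $g_i=\psi(\phi_i^{\theta,k})-\psi(\phi_i^{\theta',k})$. Then for all $s\ge2$,*

$$\|G(g)\|_s\lessapprox\sqrt{sN}\,\gamma^{3/4}+s\gamma^{-1/2}.\tag{6}$$

**Proof outline:**

- Clip each $g_i$ at $4\gamma$, and show that the excess is negligible.
- Decompose the clipped vector according to the resampling rate $u$.
- Bound the mean square of each component by Lemma 6.
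- Bound the fluctuations of each component by working inside a random subset of the coordinates.

**Proof:** Write $\alpha=\alpha^{(k)}$. Let $h_i$ be $g_i$ clipped to $[-4\gamma,4\gamma]$, and let $o=g-h$. Both $h$ and $o$ are held out, and their differences are bounded by $2\alpha_{ij}$.

*The excess.* Put $y_i=(|g_i|-2\gamma)_+$. Then $|o_i|\le y_i^2/(2\gamma)$, and

$$E|y|^2\le(2\gamma)^{2-2k}\sum_iE|g_i|^{2k}\le4N\gamma^2/D^2 .$$

Lemma 5(a) and (3) give $\|\sum_i|o_i|\|_{s/2}\lessapprox N\gamma/D^2+s/\gamma$. Also $|\nabla_jG(o)|\le4+8k^2$. By Lemma 5(b), $G(o)$ satisfies (6).

*The decomposition.* We have $|\nabla_jh_i|\le\beta_{ij}:=\min(8\gamma,2\alpha_{ij})$. The row and column sums of $\beta$ are at most $K=8k^2$. Summing over the resampled coordinates gives $|h_i-T_uh_i|\le uK$.

Set $u_0=\gamma^{3/2}$ and $u_{l+1}=2u_l-u_l^2$, and stop at the first $l_*$ with $u_{l_*}\ge1/2$. Then $l_*\le Ck$ and $T_{u_l}^2=T_{u_{l+1}}$, so

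$$h=(h-T_{u_0}h)+\sum_{l<l_*}T_{u_l}(h-T_{u_l}h)+T_{u_{l_*}}h .$$

By Lemma 5(b), the first term contributes $\lessapprox\sqrt{sNu_0}=\sqrt{sN}\gamma^{3/4}$. By Lemma 5(c), the last contributes at most $C(\sqrt{sN}\gamma+s\gamma)$. For the middle terms, Lemma 5(c) with $t=uK$ shows that it is enough to prove, for $0<u\le1$,

$$\big\||h-T_uh|\big\|_s\lessapprox\sqrt u\,\big(\sqrt N\gamma^{3/4}+\sqrt{s/\gamma}\big).\tag{7}$$

*One scale.* Put $v=\max(u,\gamma)$ and $\rho=u/v$. Let $A$ be a random set of density $\rho$. Let $T^A_v$ resample at rate $v$ within $A$ only, and put $e^A=h-T_v^Ah$. Since $T_u=E_AT_v^A$, the left side of (7) is at most $E_A\||e^A|\|_s$.

Let $r_i=\sum_{j\in A}\beta_{ij}$. Then

$$|e_i^A|\le\min(8\gamma,vr_i),\qquad Er_i\le\rho K,\qquad \mathrm{Var}(r_i)\le8\gamma\rho K .$$

Call $i$ *bad* if $r_i>2\rho K$, and *good* otherwise.

Bad indices can exist only if $\rho<1$, in which case $v=\gamma$. A bad index satisfies $r_i\le2(r_i-Er_i)$. Hence the bad coordinates contribute to $E_A\||e^A|\|_s$ at most

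$$\big(Nv^2\cdot32\gamma\rho K\big)^{1/2}=\gamma\sqrt{32NKu}.$$

For the good coordinates, condition on $A$ and $\sigma_{A^c}$. We have $|e_i^A|\le\min(8\gamma,2uK)$. Lemma 6 applies to the restricted functions, and bounds the conditional mean of $|e_i^A|$ by $\Gamma\gamma\sqrt v$. Thus the conditional mean of $(e_i^A)^2$ is

$$\lessapprox\min(\gamma,u)\,\gamma\sqrt{\max(\gamma,u)}\le u\gamma^{3/2}.$$

The differences of $e_i^A$ are bounded by $2\beta_{ij}$. Restricted to good rows and to columns in $A$, this matrix has row sums at most $4\rho K$ and column sums at most $2K$. By Lemma 5(a), the good coordinates contribute $\lessapprox\sqrt{Nu}\,\gamma^{3/4}+\sqrt{s\rho}$. Since $\rho\le u/\gamma$, this proves (7). □

**Theorem 8 (Uniform Bound on the Cube)** *For every system of size $N$ and every $p\ge2$,*

$$\Big\|\sup_{\theta\in[-1,1]^D}\Big|\sum_i\sigma_i\psi(\phi_i^\theta)\Big|\Big\|_p\lessapprox\sqrt{(p+D^{1/4})(N+D^{9/4})}.\tag{8}$$

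**Proof:** Put $\bar N=N+D^{9/4}$. The supremum is at most $N$, so we may assume $p\le\bar N$. We first treat regular systems.

Let $\Theta_l=2^{-l}\mathbb Z^D\cap[-1,1]^D$, so that $\log|\Theta_l|\le D(l+2)$. Let $\pi_l$ round toward zero onto $\Theta_l$; then $\pi_l\pi_{l+1}=\pi_l$. We will use the fact that the maximum absolute value of at most $e^s$ random variables has $L_s$ norm at most $e$ times the largest of their $L_s$ norms.

*Coarse scales.* Let

$$Z=\max_{\theta\in\Theta_k}\Big|\sum_i\sigma_i\psi(\phi_i^{\theta,k})\Big| .$$

We bound the covering numbers of $\Theta_k$ by Maurey's argument. Choose $r$ uniformly, and multiply the truncated function $(i,\sigma)\mapsto f_{ir}(\sigma)$ by a random sign of mean $\theta_r$. The result has mean $\phi^{\theta,k}$. By Hoeffding's inequality, some average of $t$ such draws is within $C\sqrt{k/t}$ of $\phi^{\theta,k}$ in the norm defining $\mathrm{dist}$. There are at most $(2D)^t$ possible averages. Choosing one point of $\Theta_k$ near each relevant average gives a $\gamma$-net inside $\Theta_k$ of log cardinality at most $Ck^2\gamma^{-2}$, for every $\gamma\le1$.

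Let $\gamma_l=2^{-l}$ for $0\le l\le l_0=\lfloor\frac12\log_2D\rfloor$. Take $\mathcal N_0=\{0\}$, let $\mathcal N_l$ be such a $\gamma_l$-net for $1\le l\le l_0$, and take $\mathcal N_{l_0+1}=\Theta_k$. Link each point of $\mathcal N_{l+1}$ to a point of $\mathcal N_l$ within distance $\gamma_l$. For every $l\le l_0$ we have $s_l:=2+\log|\mathcal N_{l+1}|\lessapprox\gamma_l^{-2}$. Applying Theorem 7 to the links gives

$$EZ\lessapprox\sum_{l\le l_0}\big(\sqrt N\gamma_l^{-1/4}+\gamma_l^{-5/2}\big)\lessapprox\sqrt ND^{1/8}+D^{5/4}.$$

By (3), $|\nabla_jZ|\le2+4k^2$. So (4) gives $\|Z\|_p\lessapprox\sqrt ND^{1/8}+D^{5/4}+\sqrt{pN}$, which is within the bound (8).

*Fine scales.* For a conjunction $J$ of width greater than $l$, let $J[l]$ be its truncation to $l$ variables. Define

$$U_l=\sum_i\sum_{J:\ \mathrm{width}>l}\omega_{iJ}\chi_{J[l]} .$$

For every $l'\ge l$, including the untruncated case $l'=\infty$,

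$$\sum_i\big|\phi_i^{\theta,l'}-\phi_i^{\pi_l\theta,l}\big|\le N2^{-l}+U_l.\tag{9}$$

We have $EU_l\le N2^{-l}$ and $(\nabla_jU_l)_+\le4l^2$. A satisfied conjunction of width $l$ is destroyed by exactly $l$ flips, so $\sum_j(\nabla_jU_l)_+\le lU_l$. It follows that $\sum_j(\nabla_j\sqrt{U_l})_+^2\le4l^3$, and (4) gives

$$\|U_l\|_s\le C(N2^{-l}+sl^3),\qquad s\ge1.\tag{10}$$

Put $P=p+D$. For $l\ge k$ and $\theta\in\Theta_{l+1}$, consider

$$h_i=\psi(\phi_i^{\theta,l+1})-\psi(\phi_i^{\pi_l\theta,l}).$$

By (3), $|\nabla_jG(h)|\le Cl^2$. Use Lemma 5(b) with (9), (10) and $s=p+D(l+3)$. This bounds the $L_p$ norm of $\max_{\theta\in\Theta_{l+1}}|G(h)|$ by

$$Cl^4\big(\sqrt{PN2^{-l}}+P\big).$$

Sum these increments from level $k$ to level $l_1=k+\lceil\log_2(1+N/P)\rceil$. By (9) and (10), the remainder after level $l_1$ has norm at most $CPl_1^3$. The fine scales therefore contribute

$$\lessapprox\sqrt{PN/D}+Pl_1^5\lessapprox\sqrt{pN}+P^{9/10}\bar N^{1/10}\le C\sqrt{p\bar N}.$$

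Here we used $p\le\bar N$ and $D\le\bar N^{4/9}$. This proves (8) for regular systems.

*General systems.* Split the sum using the set $I$ of Lemma 4. Given $\sigma_{I^c}$, the terms in $I$ form a regular system. Given $\sigma_I$, the other terms form a system of size at most $N/2$. Iterating bounds the left side of (8) by

$$\lessapprox\sqrt{p+D^{1/4}}\,\big(\sqrt N+D^{9/8}\log(2N)\big).$$

Finally, $D^{9/8}\log(2N)\le Ck\sqrt{\bar N}$, as one sees by separating the cases $N\le D^5$ and $N>D^5$. □

We can now return to the classifier.

**Proof of Theorem 1 (Uniform Convergence and Sample Complexity):** Call $\varphi(S)=\log(1+\sum_{z\in S}t(z))$ a *log count* if $0\le t\le c$. Every document has length at most $c|\mathcal W|$. Therefore

$$\log\hat P^S(w|y)+\log|\mathcal W|=\log(1+C_y(w))-\log(1+T_y/|\mathcal W|)$$

is a difference of two log counts. So for $r\ge1$, the feature $b_r^S(x)$ is a linear combination of log counts with absolute coefficients summing to at most $4$.

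Write $\mathcal L_\theta(S,z)=-\log\hat P_\theta^S(y|x)$. By concavity, every log count satisfies $\sum_i|\varphi(M)-\varphi(M^{-i})|\le\varphi(M)\le B$. The logistic loss is $1$-Lipschitz, so

$$m\Delta\le4\eta RB+\sup_\theta\Big|\sum_i\big[\mathcal L_\theta(M^{-i},z_i)-E_z\mathcal L_\theta(M^{-i},z)\big]\Big| .$$

By Jensen's inequality, the $L_p$ norm of the supremum does not decrease if we replace each expectation over $z$ by evaluation at an independent copy $z_i'$.

Represent $(z_i,z_i')$ as $(z_i^{\sigma_i},z_i^{-\sigma_i})$, where the $2m$ examples $z_i^\pm$ are i.i.d. and independent of $\sigma$. With $M_\sigma=(z_j^{\sigma_j})_j$, the sum becomes

$$\sum_i\sigma_i\big[\mathcal L_\theta(M_\sigma^{-i},z_i^+)-\log2\big]-\sum_i\sigma_i\big[\mathcal L_\theta(M_\sigma^{-i},z_i^-)-\log2\big].$$

Condition on all the $z_i^\pm$, and consider either sum. Write $(x,y)$ for its $i$th test example. By Lemma 3, the $D$ functions

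$$f_{ir}(\sigma)=\frac{(1-2y)\,b_r^{M_\sigma^{-i}}(x)}{8B}$$

for each $i$ form a system of size $m$. The $i$th loss is $\log(1+\exp(\Lambda\phi_i^{\theta/\eta}))$, where $\Lambda=8B\eta D$.

If $X$ is a standard logistic random variable, then $\log(1+e^t)=E(t-X)_+$. The centered loss is thus $\Lambda$ times an average of the functions $\psi(\phi_i^{\theta/\eta})$, with $\xi=X/\Lambda$. Minkowski's inequality and Theorem 8 give

$$\|m\Delta\|_p\lessapprox\eta DB\sqrt{(p+D^{1/4})(m+D^{9/4})}.$$

Take $p=2+\log(1/\delta)$ and apply Markov's inequality. Since $m\ge R^{9/4}$, and $(k\Gamma)^C\le C_\kappa R^\kappa$ for every $\kappa>0$, we obtain (1).

For (2), note that $\epsilon\le\eta$ implies $Q\ge R^{9/4}$. By (1) with $\kappa/2$, it suffices that $\log^2(1+cm)/m$ be at most a small $\kappa$-dependent multiple of $1/Q$. If $m=tQ\log^2(2cQ)$ with $t\ge1$, this ratio is at most $(3+2\log t)^2/(tQ)$. That is small enough for all $t\ge C_\kappa$. □

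**Proof of Theorem 2 (Lower Bounds):** Let $\ell(t)=\log(1+e^{-t})$, and let $m_y$ count the training documents of class $y$.

Both constructions group the regions into pairs and give each pair opposite weights. The normalizers $|\mathcal W|+T_y$ then cancel from the score $\theta^Tb$. Different pairs use disjoint sets of words. The intercept has weight zero. Each unused region has weight zero and contains a fixed word of its own.

There is a single class 0 document, in which the two regions of each pair are identical. Its score is always $0$. It therefore cancels when we compare the deviations at two weight vectors.

*Part 1.* Use $q=\lfloor R/2\rfloor$ pairs and two equally likely documents. In pair $r$, the class 1 document has words $(v_r,v_r')$ and the class 0 document has $(v_r',v_r')$. Each entry is repeated $c'=\lfloor c/2\rfloor$ times.

With weights $\pm(\eta,-\eta)$ on every pair, the class 1 document has score $\pm S$, where $S=\eta q\log(1+2c'm_0)$. Deleting a class 1 document does not change this score. Since $\ell(-S)-\ell(S)=S$, comparing the two weight vectors gives

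$$2m\Delta\ge S\,|m_0-m/2| .$$

The standard lower bound for binomial tails shows that, in the stated range of $\delta$, we have $m_0\ge m/2+a\sqrt{m\log(1/\delta)}$ with probability greater than $\delta$. On this event $S\ge a\eta R\log(1+cm)$.

*Part 2.* Put

$$q=\lfloor R/6\rfloor,\qquad A=\eta q,\qquad\lambda=\lceil\sqrt q\rceil,\qquad\tau=\frac A{4\lambda}.$$

For large $R_0$ we have $\tau\ge1$.

We first need a matrix $V\in\{\pm1\}^{H\times q}$, with $aq\le H\le q$, such that

$$\|V^Tx\|_1\ge q|x|/4\quad\text{for all }x.$$

Choose $V$ at random. For a fixed unit vector $x$, the norm $\|V^Tx\|_1$ is a sum of $q$ independent sub-Gaussian variables with means in $[1/\sqrt2,1]$. It lies in $[q/2,2q]$ except with probability $2e^{-aq}$. If $H/q$ is a small enough constant, some $V$ satisfies this on a $1/10$-net of the sphere with at most $21^H$ points. On the whole sphere the norm is then at most $2q/0.9$, and hence at least $q/2-2q/9\ge q/4$.

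By duality, $V[-1,1]^q$ contains the Euclidean ball of radius $q/4$. Since $\tau\le\eta\sqrt q/4$, this gives

$$V[-\eta,\eta]^q\supseteq[-\tau,\tau]^H.\tag{11}$$

The class 1 documents have $H$ *types*, with $\nu=\lfloor m/(2\lambda H)\rfloor$ distinct documents of each type. Each has probability $\lambda/m$. The class 0 document has the remaining probability. For large $R_0$ and $m\ge R^2$, we have $\nu\ge\sqrt\lambda$ and $1/4\le P(y=1)\le1/2$.

Each region contains one word. There are three groups of $q$ pairs, and pair $r$ of each group is filled as follows.

| Group | Class 1 document $g$, of type $h$ | Class 0 document |
|---|---|---|
| 1 | $(w_{g,r},u_r)$ | $(u'_r,u'_r)$ |
| 2 | $(v_r,v_r')$ | $(v_r',v_r')$ |
| 3 | $(t_r,t_r')$ if $V_{hr}=1$, otherwise $(t_r',t_r)$ | $(t_r',t_r')$ |

No word occurs more than twice in a document. Let $N_g$ count the copies of $g$ in the sample, and put $\beta=\log(1+2m_0)$. For document $g$, the difference between the two features of a pair is

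$$\log\frac{1+N_g}{1+m_1},\qquad\beta,\qquad V_{hr}\beta$$

in groups 1, 2 and 3 respectively.

For large $R_0$, the event $\lambda\le m_1\le2m/3$ has probability at least $0.95$. On this event $\beta\ge1$ and $0\le\log((1+m_1)/\lambda)\le\beta$.

Given signs $s\in\{\pm1\}^H$, choose the first weight of each pair as follows:

- In group 1, use $\eta$.
- In group 2, use $\eta\beta^{-1}\log((1+m_1)/\lambda)$.
- In group 3, use the entries of a vector $\vartheta\in[-\eta,\eta]^q$ with $\beta V\vartheta=\tau s$. It exists by (11).

These weights depend on the sample, which the supremum in $\Delta$ permits.

Put $x_n=A\log((1+n)/\lambda)$. Document $g$ has score $x_{N_g}+\tau s_h$. Its leave-one-out score is $x_{N_g-1}+\tau s_h+A\log(1+1/m_1)$. Dropping the last term changes the total leave-one-out loss by at most $A$. Define

$$\zeta(n)=\ell(x_n-\tau)-\ell(x_n+\tau),\qquad F(n)=n\zeta(n-1)-\lambda\zeta(n),\qquad Y_h=\sum_{g\text{ of type }h}F(N_g),$$

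where $n\zeta(n-1)$ is read as $0$ at $n=0$. Compare the weights for $-s$ and for $s$, with $s_h$ the sign of $Y_h$. This gives

$$2m\Delta\ge\sum_h|Y_h|-2A.\tag{12}$$

We need two facts about $F$.

First, $|F|\le A$. Indeed $0\le\zeta(n)\le2\tau\min(1,e^{\tau-x_n})$. For $n\ge2\lambda$ we have $e^{\tau-x_{n-1}}=(e^{1/(4\lambda)}\lambda/n)^A\le2\lambda/n$. So both terms of $F$ lie in $[0,A]$ for every $n$.

Second, $F(\lambda)\ge A/8$. Indeed $x_{\lambda-1}=0$ gives $\zeta(\lambda-1)=\tau$. Also $x_\lambda\ge2\tau$ gives $\zeta(\lambda)\le\ell(\tau)\le e^{-1}\le\tau/2$.

Now let the number of sampled documents be Poisson with mean $m$, keeping $F$ fixed. The $N_g$ become independent Poisson variables of mean $\lambda$. The identity $E[N_g\zeta(N_g-1)]=\lambda E\zeta(N_g)$ gives $EF(N_g)=0$. Since $P(N_g=\lambda)\ge a/\sqrt\lambda$,

$$EY_h^2\ge aA^2\nu/\sqrt\lambda\ge aA^2,\qquad EY_h^4\le3(EY_h^2)^2+A^2EY_h^2\le C(EY_h^2)^2 .$$

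Hölder's inequality gives $E|Y_h|\ge a(EY_h^2)^{1/2}$. Therefore

$$E\sum_h|Y_h|\ge aHA\sqrt\nu\,\lambda^{-1/4}\ge aA\sqrt{Hm}\,\lambda^{-3/4}\ge aA\sqrt m\,R^{1/8}.$$

Adding or deleting one document changes $\sum_h|Y_h|$ by at most $2A$. Returning to exactly $m$ documents thus changes its mean by at most $2A\sqrt m$. By the Efron–Stein inequality, its variance is at most $CA^2m$. For large $R_0$, Chebyshev's inequality gives $\sum_h|Y_h|\ge aA\sqrt m\,R^{1/8}$ with probability at least $0.95$. Together with (12) and $A\ge\eta R/12$, this proves part 2. □
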